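\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{PAC-Bayes Bounds for Agnostic Meta-learning\\ from Two Labels per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meta-learning is meant to exploit many tasks that each have very few labels. For general hypothesis classes and noisy tasks, however, known guarantees of near-optimal error need the number of labels per task to grow with the accuracy. We prove a PAC-Bayes bound for a learned data-dependent prior that removes this requirement. For every finite family of classes of VC dimension $d$ and every task distribution, two labels per training task, together with unlabelled inputs, suffice to come within any $\eps$ of the best class. Only the number of tasks depends on the family. One label does not suffice. With $2d$ labels per training task, a new task is learned from $O(d/\eps^5)$ labels. The unlabelled inputs cannot be dropped: every meta-learner needs $\Omega(\eps^{-1/3})$ examples of some kind per task, even for classes of two hypotheses and with unlimited tasks. Finally, for any fixed even number $m$ of labels per training task, the optimal exponent of $1/\eps$ in the label cost of a new task lies between $\max\{4,\lfloor d/m\rfloor\}$ and $4+2d/m$.
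\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{L}{abels} are usually the scarce resource in supervised learning. A service may have millions of users, each with a personal prediction problem and plenty of raw data, while no user annotates more than a few items. \emph{Meta-learning} tries to extract from such tasks an inductive bias that makes the next task easier. Can an arbitrarily good bias be learned if the number of tasks grows but the number of labels per task stays fixed?

The standard model is due to Baxter \cite{baxter}. Tasks are drawn from an unknown environment, and the benchmark is the best member of a given family of hypothesis classes. PAC-Bayes theory \cite{mcallester,catoni,alquier} represents the bias by a prior. Bounds for learning this prior are developed in \cite{pentina,amit}. Liu, Lu, Yan and Zhang \cite{liu} derive such bounds from the relative entropy inequality, and propose to fit the prior on part of the data of each task. Later work identifies the optimal hyper-posterior \cite{rothfuss}, obtains fast rates in the number of tasks \cite{riou}, and covers more general base learners \cite{zakerinia}. These bounds contain a task-level term that vanishes only as the training tasks grow. It is not removed by observing more tasks.

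Tasks of bounded size have been handled under additional assumptions. For noiseless tasks with a common input distribution, \cite{yang} shows that $d$ examples per task identify a prior over a class of VC dimension $d$. For mixtures of linear regressions, \cite{kong} uses very small tasks to estimate a shared subspace. Aliakbarpour \emph{et al.} \cite{aliakbarpour} ask for the least number of examples per task that permits distribution-free meta-learning. For halfspaces on a $k$-dimensional linear representation, they prove that $k+2$ examples are necessary and sufficient to learn the representation in the realizable case. Their agnostic bounds use at least $d/\eps^2$ examples per task, up to constants. Alon \emph{et al.} \cite{alon} characterize the finite families for which empirical risk minimization succeeds with bounded tasks. They also assume realizability, and leave the agnostic case open.

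Unlabelled inputs are often available in few-shot problems \cite{ren}. For a single task they do not improve the worst-case label complexity, because the usual lower bounds already fix the input distribution; see \cite{bendavid}. We show that in agnostic meta-learning they decide whether a bounded number of labels per task is enough. Our criterion for success is that the sample needed on the new task depends on the dimension $d$ and the accuracy $\eps$, but not on the family $\HH$. Without training tasks, that sample must in general grow with $\log|\HH|$. The contributions are the following.

\begin{itemize}
\item A PAC-Bayes bound is proved for a learned prior that depends on unlabelled inputs. Its excess terms can be made arbitrarily small for any fixed even number $m\ge2$ of labels per training task (Theorem~\ref{thm:main}).
\item Two labels per task suffice for every finite family of VC classes, with no assumption on the noise or on the input distributions (Theorem~\ref{thm:vc}). With $2d$ labels, the new task needs $O(d/\eps^5)$ labels. This also yields an agnostic counterpart of the main result of \cite{aliakbarpour} (Theorem~\ref{thm:linear}).
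\item Without unlabelled inputs, no bounded task size suffices for any meta-learner (Theorem~\ref{thm:unlabelled}). In the fully labelled model of \cite{aliakbarpour,alon}, the agnostic question therefore has a negative answer.
\item The remaining costs are inherent (Theorems~\ref{thm:four} and~\ref{thm:labels}). One label per task is not enough. For fixed $m$, the new task needs $\Omega(\eps^{-4})$ labels. An exponent independent of $d$ requires $m=\Omega(d)$ and $\eps^{-\Omega(d)}\log|\HH|$ tasks.
\end{itemize}

Our meta-learner is improper: it returns a prior, and does not select a member of the family. Several of its ingredients have precedents. Priors built from unlabelled points appear in \cite{catoni}, and enumerating the labellings of such points is the device of \cite{hopkins}. Conditioning on random coordinates is familiar from pinning lemmas \cite{montanari,raghavendra}. Enforcing many constraints by exponential weights follows \cite{freund,lee}. The lower bounds use moment matching through Chebyshev polynomials, in the tradition of \cite{lepski,wu}.

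Section~\ref{sec:prelim} gives the model and the classical tools. Section~\ref{sec:bound} constructs the prior and proves the bound, and Section~\ref{sec:vc} applies it to VC classes. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries: PAC-Bayes theorem and meta-learning}\label{sec:prelim}

Let $\cX$ be an input space, $\cY$ a finite label set with $|\cY|\ge2$, and $\ell:\cY^2\to[0,1]$ a loss. A hypothesis is a map $h:\cX\to\cY$. For $z=(x,y)$ we write $\ell(h,z)=\ell(h(x),y)$. A task is a distribution $\cD$ on $\cX\times\cY$. The \emph{expected error} is $er(h,\cD)=\E_{z\sim\cD}\ell(h,z)$, and the \emph{empirical error} $\widehat{er}(h,S)$ is the average loss on a sample $S$. Both extend to distributions over hypotheses by averaging. Logarithms are natural, and the usual measurability conditions are assumed.

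\subsection{Bounds for a single task}

We use the change of measure inequality
\begin{equation}\label{eq:dv}
\E_Q f\le \KL(Q\|P)+\log\E_P e^f .
\end{equation}
Together with Hoeffding's lemma, it gives the following standard result.

\begin{lemma}[Single-task PAC-Bayes bound \cite{catoni,alquier}]\label{lem:single}
Fix a prior $P$ and $\lambda>0$. Let $S\sim\cD^M$ and
\begin{equation}\label{eq:B}
B(Q)=\widehat{er}(Q,S)+\frac{\KL(Q\|P)}{\lambda}+\frac{\lambda}{8M}.
\end{equation}
With probability at least $1-\delta$, all $Q$ satisfy $er(Q,\cD)\le B(Q)+\lambda^{-1}\log(1/\delta)$. Moreover, $\E\,er(Q,\cD)\le\E B(Q)$ for every posterior $Q$ chosen from $S$. The minimizer of $B$ is the Gibbs posterior, whose density with respect to $P$ is proportional to $e^{-\lambda\widehat{er}(h,S)}$.
\end{lemma}

\begin{lemma}[VC classes \cite{haussler,devroye}]\label{lem:vc}
Let $H$ be a binary class of VC dimension at most $d$, where $d\ge1$.
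\begin{enumerate}
\item[(i)] For every finite sample $V$ and $\alpha\in(0,1]$, there is a subset of $H$ of size at most $e(d+1)(2e/\alpha)^d$ such that each $h\in H$ differs from one of its members on at most a fraction $\alpha$ of $V$.
\item[(ii)] View $H$ as a class of sets. For $v$ independent draws from any distribution, the expected supremum over $H$ of the absolute difference between empirical and true probabilities is at most $c_0\sqrt{d/v}$, where $c_0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\subsection{Meta-learning with few labels per task}

An environment $\tau$ is an arbitrary distribution over tasks. In particular, each task may have its own input distribution. The meta-learner observes $n$ independent training tasks, each through $m$ labelled examples and $u$ unlabelled inputs. It then receives $M$ labelled examples and $u$ unlabelled inputs from a new task $\cD\sim\tau$, and outputs a possibly random hypothesis $\widehat h$. Given the tasks, all draws are independent.

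For a family $\HH$ of hypothesis classes, put
\[
er(H,\tau)=\E_{\cD\sim\tau}\inf_{h\in H}er(h,\cD),\qquad
\opt(\tau)=\inf_{H\in\HH}er(H,\tau).
\]
The \emph{excess error} of a meta-learner is $\E\,er(\widehat h,\cD)-\opt(\tau)$.

The PAC-Bayes benchmark is more general. Split the unlabelled inputs of a task into $V\in\cX^v$ and $U\in\cX^J$, so that $u=v+J$. We are given candidate priors $P_\theta(\cdot\mid V)$ and a \emph{hyper-prior} $\cP$ on the index $\theta$. Ordinary priors correspond to $v=0$. A \emph{comparator} consists of a hyper-posterior $\cQ$ and posteriors $Q_\theta(\cdot\mid\cD,V)$, which may use full knowledge of the task. Its error is
\[
er(\cQ,Q)=\E_{\theta\sim\cQ}\E_{\cD,V}\,er\big(Q_\theta(\cdot\mid\cD,V),\cD\big).
\]
This includes the transfer error studied in \cite{pentina,amit,liu}: take for $Q_\theta$ the average output of a base learner, run with prior $P_\theta$ on a sample of any size. With $\rho=dQ_\theta/dP_\theta$, the complexity of the comparator is measured by either of
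\begin{equation}\label{eq:K}
K=(m-1)\log\E\,\rho^{m/(m-1)},\qquad K_1=\E\,\rho\log\rho .
\end{equation}
Both expectations are over $\theta\sim\cQ$, $(\cD,V)$ and $h\sim P_\theta(\cdot\mid V)$. Thus $K_1$ is the usual average of $\KL(Q_\theta\|P_\theta)$, and $K$ is the R\'enyi divergence of order $m/(m-1)$. If $\rho\le\Lambda$, then $K\le\log\Lambda$.

\section{PAC-Bayes meta-learning bound with data-dependent prior}\label{sec:bound}

From $m$ labels one cannot measure how well a prior would perform after adaptation. One can, however, estimate without bias the $m$th power of the difference between the errors of two hypotheses. We use this to test whether one prior can \emph{imitate} another, and we train a single prior to imitate all candidates.

\subsection{Flattened priors}

Let $\pi$ be a distribution over hypotheses, and let $U=(U_1,\dots,U_J)$. For $\sigma\in\cY^J$, denote by $\pi^{U,\sigma}$ the distribution $\pi$ conditioned on $h(U)=\sigma$. If this event has probability zero, set $\pi^{U,\sigma}=\pi$. The \emph{flattened prior} is
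\begin{equation}\label{eq:flat}
F_U\pi=|\cY|^{-J}\sum_{\sigma\in\cY^J}\pi^{U,\sigma}.
\end{equation}
A hypothesis $h$ is imitated by drawing $h'\sim\pi^{U,h(U)}$. The next lemma says that every prior imitates its own draws well, on every task.

\begin{lemma}[Self-imitation]\label{lem:imitation}
Fix $\cD$ and $\pi$. Let $U$ consist of $J$ independent inputs from $\cD$. Draw $h\sim\pi$ independently of $U$, and then $h'\sim\pi^{U,h(U)}$. For every even $m\ge2$,
\[
\E\big(er(h',\cD)-er(h,\cD)\big)^m\le(m/J)^{m/2}.
\]
\end{lemma}

\begin{proof}
Let $c(a,x)=\E_{\cD}[\ell(a,y)\mid x]\in[0,1]$ and
\[
Z(h,U)=er(h,\cD)-\frac1J\sum_{j=1}^Jc(h(U_j),U_j).
\]
Almost surely $h'(U)=h(U)$, so the difference of the two errors equals $Z(h',U)-Z(h,U)$. Given $U$, the law of $h'$ is $\sum_\sigma\pi\{h(U)=\sigma\}\pi^{U,\sigma}=\pi$. Hence $(h',U)$ and $(h,U)$ have the same law.

Hoeffding's inequality gives $\Pr(|Z(h,U)|>s)\le2e^{-2Js^2}$. Integrating the tail, for $m\ge4$,
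\[
\E Z(h,U)^m\le2\,(m/2)!\,(2J)^{-m/2}\le\big(m/(4J)\big)^{m/2}.
\]
For $m=2$ the final bound also holds, since $\E Z(h,U)^2\le1/(4J)$. The triangle inequality in $L^m$ completes the proof.
\end{proof}

\subsection{Meta-training phase}

Training task $i$ supplies $V_i$, $U_i$ and labelled examples $z_{i1},\dots,z_{im}$. Given the current hyper-posterior $\cQ_i$, form the mixture
\begin{equation}\label{eq:mixture}
\pi_{i,V}=\E_{\theta\sim\cQ_i}P_\theta(\cdot\mid V).
\end{equation}
Each candidate receives the score
\begin{equation}\label{eq:score}
g_i(\theta)=\E_{h\sim P_\theta(\cdot\mid V_i)}\ \E_{h'\sim\pi_{i,V_i}^{U_i,h(U_i)}}\
\prod_{j=1}^m\big(\ell(h',z_{ij})-\ell(h,z_{ij})\big)\ \in[-1,1].
\end{equation}
Algorithm~\ref{alg} raises the weight of the candidates with high scores, that is, of those which the mixture imitates poorly.

\begin{algorithm}[ht]
\caption{Meta-training with $m$ labels per task}\label{alg}
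\begin{algorithmic}[1]
\Require Hyper-prior $\cP$, step size $\eta>0$, data of $n$ training tasks.
\State $\cQ_1\gets\cP$
\For{$i=1,\dots,n$}
\State Compute $g_i$ from (\ref{eq:mixture}) and (\ref{eq:score})
\State $\cQ_{i+1}(d\theta)\propto e^{\eta g_i(\theta)}\,\cQ_i(d\theta)$
\EndFor
\State \Return the data-dependent prior $\widehat P(\cdot\mid V,U)=\frac1n\sum_{i=1}^nF_U\pi_{i,V}$
\end{algorithmic}
\end{algorithm}

On the new task, the base learner evaluates $\widehat P(\cdot\mid V,U)$ at that task's unlabelled inputs. It returns the minimizer $\widehat Q$ of (\ref{eq:B}) for this prior, with $\lambda=\sqrt{8MJ\log|\cY|}$. Let $er(\widehat P,\tau)$ and $B(\widehat P,\tau)$ be the expectations of $er(\widehat Q,\cD)$ and $B(\widehat Q)$ over the new task and its data.

\subsection{The bound}

\begin{theorem}[Meta-learning bound with flattened prior]\label{thm:main}
Let $m\ge2$ be even and $\delta\in(0,1)$. In every environment, with probability at least $1-\delta$ over the training data, all comparators $(\cQ,Q)$ satisfy
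\begin{equation}\label{eq:main}
er(\widehat P,\tau)\le B(\widehat P,\tau)\le er(\cQ,Q)+e^{K/m}\,w+\sqrt{\frac{J\log|\cY|}{2M}},
\end{equation}
where
\[
w=\sqrt{\frac mJ}+\zeta^{1/m},\qquad
\zeta=\frac{2\KL(\cQ\|\cP)+\log(1/\delta)}{\eta n}+\frac{5\eta}{2}.
\]
The term $e^{K/m}w$ may be replaced by $(K_1/m+\log2)/\log(1+1/w)$.
\end{theorem}

Take $m=2$, $\eta=n^{-1/2}$ and $J=\lceil\sqrt M\rceil$. Against any comparator with finite KL terms, the excess then tends to zero as $n,M\to\infty$. The theorem also controls $B(\widehat Q)$, which by Lemma~\ref{lem:single} yields an observable certificate on the new task.

\begin{proof}
\textbf{Step 1: expected scores.} Let $G_i(\theta)$ be the expectation of $g_i(\theta)$ given the first $i-1$ tasks. The labelled examples are independent given the task, so
\begin{equation}\label{eq:G}
G_i(\theta)=\E_{\cD,V,U}\ \E_{h\sim P_\theta(\cdot\mid V)}\ \E_{h'\sim\pi_{i,V}^{U,h(U)}}\ \Delta^m,
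\qquad \Delta=er(h',\cD)-er(h,\cD).
\end{equation}
If $\theta\sim\cQ_i$, then $h\sim\pi_{i,V}$. Lemma~\ref{lem:imitation}, applied conditionally on $(\cD,V)$, gives
\begin{equation}\label{eq:own}
\E_{\cQ_i}G_i\le(m/J)^{m/2}.
\end{equation}

\textbf{Step 2: all hyper-posteriors.} Put $a_i=g_i-\E_{\cQ_i}g_i\in[-2,2]$. Its conditional mean is $A_i=G_i-\E_{\cQ_i}G_i$. The update rule and Hoeffding's lemma give
\[
\E_{\cP}\,e^{\eta\sum_ia_i}=\prod_{i=1}^n\E_{\cQ_i}e^{\eta a_i}\le e^{n\eta^2/2}.
\]
For each fixed $\theta$, the conditional form of Hoeffding's lemma shows that $e^{\eta\sum_i(A_i-a_i)}$ has expectation at most $e^{2n\eta^2}$ over the training data. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
\[
\E_{\cP}\,e^{\eta\sum_i(A_i-a_i)}\le e^{2n\eta^2}/\delta .
\]
Apply (\ref{eq:dv}) to these two displays, add the results, and use (\ref{eq:own}). On the same event, every $\cQ$ satisfies
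\begin{equation}\label{eq:all}
\frac1n\sum_{i=1}^n\E_{\cQ}G_i\le(m/J)^{m/2}+\zeta\le w^m .
\end{equation}
From now on, fix training data in this event.

\textbf{Step 3: from priors to posteriors.} Draw independently an index $i$ uniform on $\{1,\dots,n\}$, an index $\theta\sim\cQ$, and a new task $(\cD,V,U)$. Then draw $h$ and $h'$ as in (\ref{eq:G}). Since $m$ is even, (\ref{eq:all}) says that $\|\Delta\|_m\le w$ in this experiment.

Weighting the experiment by $\rho$ changes the conditional law of $h$ to $Q_\theta(\cdot\mid\cD,V)$ and leaves the other sampling steps unchanged. Let $\widetilde Q$ be the law of $h'$ given $(\cD,V,U)$ in the weighted experiment. H\"older's inequality yields
\begin{equation}\label{eq:holder}
\E\,er(\widetilde Q,\cD)-er(\cQ,Q)=\E[\rho\Delta]\le\|\rho\|_{m/(m-1)}\|\Delta\|_m\le e^{K/m}w .
\end{equation}
Alternatively, since $|\Delta|\le1$, concavity and (\ref{eq:dv}) give
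\[
m\log(1+1/w)\,\E[\rho|\Delta|]\le\E\big[\rho\,m\log(1+|\Delta|/w)\big]
\le K_1+\log\E(1+|\Delta|/w)^m\le K_1+m\log2 .
\]
This is the replacement term in the statement.

\textbf{Step 4: adaptation.} Given $(\cD,V,U)$, we have $\widetilde Q=\frac1n\sum_i\sum_\sigma p_\sigma\pi_{i,V}^{U,\sigma}$, where $p_\sigma\le1$ is the probability that $h(U)=\sigma$. Comparing with (\ref{eq:flat}), we get $\widetilde Q\le|\cY|^J\widehat P(\cdot\mid V,U)$ as measures. Hence $\KL(\widetilde Q\|\widehat P)\le J\log|\cY|$. Neither distribution depends on the labelled sample of the new task. By Lemma~\ref{lem:single},
\[
er(\widehat P,\tau)\le\E B(\widehat Q)\le\E B(\widetilde Q)
\le\E\,er(\widetilde Q,\cD)+\frac{J\log|\cY|}{\lambda}+\frac{\lambda}{8M}.
\]
Substituting $\lambda$ and (\ref{eq:holder}) proves (\ref{eq:main}).
\end{proof}

\section{Meta-learning bounds for VC classes}\label{sec:vc}

In the remaining sections $\cY=\{-1,+1\}$ and $\ell$ is the zero-one loss.

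\subsection{Finite families}

\begin{theorem}[Agnostic meta-learning with boundedly many labels]\label{thm:vc}
Let $\HH$ be a finite family of classes of VC dimension at most $d$, where $d\ge1$. Let $m\ge2$ be even, $\eps,\delta\in(0,1)$, and $\Lambda=(150/\eps)^d$. There is a choice of candidate priors and parameters in Algorithm~\ref{alg}, with
\[
u=O\Big(\frac{m\Lambda^{2/m}}{\eps^2}\Big),\qquad
M=O\Big(\frac{m\Lambda^{2/m}}{\eps^4}\Big),\qquad
n=\Big\lceil13\,\Lambda^2\Big(\frac5\eps\Big)^{2m}\log\frac{|\HH|^2}{\delta}\Big\rceil,
\]
such that in every environment $er(\widehat P,\tau)\le\opt(\tau)+\eps$ with probability at least $1-\delta$. The implied constants are absolute. If the classes are finite, $\Lambda$ may be replaced by their largest cardinality.
\end{theorem}

The case $m=2$ shows that two labels per task suffice. The case $m=2d$ gives $u=O(d/\eps^3)$ and $M=O(d/\eps^5)$.

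\begin{proof}
Let $v=\lceil25c_0^2d/\eps^2\rceil$. For $H\in\HH$, let $C_H(V)\subseteq H$ be a cover from Lemma~\ref{lem:vc}(i) with $\alpha=\eps/5$. Its size is at most $e(d+1)(10e/\eps)^d\le\Lambda$. Let $P_H(\cdot\mid V)$ be uniform on $C_H(V)$, and let $\cP$ be uniform on $\HH$.

Take the comparator in which $\cQ$ is concentrated on a best class $H$, and $Q_H$ on a member of $C_H(V)$ with least expected error. Then $\KL(\cQ\|\cP)=\log|\HH|$ and $K\le\log\Lambda$. For fixed $\cD$ and $h^*\in H$, the sets $\{x:h(x)\ne h^*(x)\}$, $h\in H$, have VC dimension at most $d$. By Lemma~\ref{lem:vc}(ii),
\[
\E_V\min_{h\in C_H(V)}er(h,\cD)\le er(h^*,\cD)+\eps/5+c_0\sqrt{d/v}.
\]
Therefore $er(\cQ,Q)\le\opt(\tau)+2\eps/5$.

Put $\kappa=\log(|\HH|^2/\delta)$ and $\eta=\sqrt{\kappa/n}$. Then $\zeta=\frac72\sqrt{\kappa/n}\le(\eps/5)^m/\Lambda$. Choose $J=\lceil25m\Lambda^{2/m}/\eps^2\rceil$ and $M=\lceil9J/\eps^2\rceil$. Each of
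\[
\Lambda^{1/m}\sqrt{m/J},\qquad(\Lambda\zeta)^{1/m},\qquad\sqrt{J\log2/(2M)}
\]
is at most $\eps/5$, so Theorem~\ref{thm:main} gives the error bound. The bound on $u=v+J$ follows from $m\Lambda^{2/m}\ge2\log\Lambda\ge d$. For finite classes, take $v=0$ and $C_H=H$.
\end{proof}

\subsection{Linear representations}

An infinite family can be reduced to a finite one by letting the hyper-prior depend on unlabelled data too. We do this for the family studied in \cite{aliakbarpour}. For $W\in\mathbb R^{k\times p}$, let $H_W$ consist of the classifiers $x\mapsto\mathrm{sign}(\langle a,Wx\rangle+b)$ on $\mathbb R^p$, with $a\in\mathbb R^k$ and $b\in\mathbb R$.

\begin{theorem}[Halfspaces on a shared linear representation]\label{thm:linear}
Let $\HH=\{H_W:W\in\mathbb R^{k\times p}\}$ and $\eps,\delta\in(0,1/2)$. With
\[
m=2k+2,\quad u=O(k/\eps^3),\quad M=O(k/\eps^5),\quad
n=(2/\eps)^{O(k)}\big(p\log(2p)+\log(1/\delta)\big),
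\]
one can learn a prior such that, in every environment, $er(\widehat P,\tau)\le\opt(\tau)+\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Each class has VC dimension at most $d=k+1$. Take $v$ as in the previous proof. The set of labellings $H_W|_V$ is determined by the signs of the square minors of the $v\times d$ matrix with rows $(Wx,1)$, $x\in V$. Indeed, these signs identify a basis of the column space, and the signs of the maximal minors of that basis determine all sign vectors in the space \cite{bjorner}.

There are at most $(v+1)^d$ minors, each of degree at most $d$ in $W$. Any $s$ polynomials of degree at most $d$ in $kp$ variables have at most $(8eds)^{kp}$ sign patterns \cite{goldberg}. So for $j$ samples, the tuple $(H_W|_{V_1},\dots,H_W|_{V_j})$ takes at most $\Gamma(j)=(8edj(v+1)^d)^{kp}$ values.

Let $n_0$ be the least integer with $n_0\ge8/\eps$ and $2\Gamma(2n_0)2^{-\eps n_0/2}\le\delta$. Use the unlabelled samples of $n_0$ tasks, and keep one class for each value of the tuple. The resulting family $\HH_0$ satisfies
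\[
\log|\HH_0|\le\eps n_0=O\big(kp\log(2p)+k^2p\log(2k/\eps)+\log(1/\delta)\big).
\]

Fix $H^*$ with $er(H^*,\tau)\le\opt(\tau)+\eps$, and let $H\in\HH_0$ be its representative. The events $\{V:H_W|_V\ne H^*|_V\}$ have growth function at most $\Gamma$. By the $\eps$-net bound \cite{blumer}, the probability that one of these events has measure above $\eps$ and contains none of the $n_0$ samples is at most $2\Gamma(2n_0)2^{-\eps n_0/2}$. Thus, with probability at least $1-\delta$, we have $\Pr_V(H|_V\ne H^*|_V)\le\eps$. For a labelled sample $S$ of size $v$ from a random task, Lemma~\ref{lem:vc}(ii) then gives
\[
er(H,\tau)\le\E\min_{h\in H}\widehat{er}(h,S)+\frac\eps5
\le\E\min_{h\in H^*}\widehat{er}(h,S)+\frac{6\eps}5
\le er(H^*,\tau)+\frac{6\eps}5 .
\]
The sample $S$ is used only in this analysis. Apply Theorem~\ref{thm:vc} to $\HH_0$ on fresh tasks, with $m=2d$. The error is at most $\opt(\tau)+4\eps$ with probability at least $1-2\delta$. Rescaling $\eps$ and $\delta$ finishes the proof.
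\end{proof}

\section{Lower bounds}\label{sec:lower}

The results of this section hold for all meta-learners, including improper and randomized ones. The learner knows the family. In every hard environment, one class of the family contains a Bayes-optimal classifier for every task.

\subsection{Hiding a task}

For $h\in\{-1,+1\}^N$ and $\gamma\in(0,1/2]$, define a class and a task on $\cX=\{1,\dots,N\}$ by
\[
H_h=\{\mathbf 1,h\},\qquad \cD_h(x,y)=\frac{1+\gamma yh(x)}{2N},
\]
where $\mathbf 1$ is the constant classifier. We will mix $\cD_h$ with tasks that cancel its effect on small samples, and on which nothing beats $\mathbf 1$.

\begin{lemma}[Hidden task]\label{lem:hidden}
Let $N\ge8M\gamma^2$. Suppose that each environment $\tau_h$ gives probability at least $p_0$ to $\cD_h$, and that $\mathbf 1$ is Bayes-optimal on all its other tasks. Suppose also that the law of the training data does not depend on $h$. Then, for the family $\{H_h\}$, every meta-learner has excess error at least $p_0\gamma/4$ in some $\tau_h$. This holds even if it is told the input distribution of the new task.
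\end{lemma}

\begin{proof}
The value $\opt(\tau_h)$ is the average Bayes error, so every task contributes a nonnegative amount to the excess. On $\cD_h$, the excess is $\gamma$ times the fraction of inputs with $\widehat h(x)\ne h(x)$.

Let $h$ be uniform. If $h$ and $\bar h$ differ in one coordinate, then
\[
\KL(\cD_h^M\|\cD_{\bar h}^M)=\frac{M\gamma}N\log\frac{1+\gamma}{1-\gamma}\le\frac{4M\gamma^2}N\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. The training data and the uniform input distribution carry no information on $h$. Hence, when the learner is run on $\cD_h$, each coordinate is predicted wrongly with probability at least $1/4$.
\end{proof}

\begin{lemma}[Extrapolation]\label{lem:extrapolation}
For every integer $k\ge1$ and every $b>0$, there are nodes $t_0,\dots,t_k\in[b/(4k^2),b]$ and coefficients $c_i$ with $\sum_i|c_i|\le3$ such that $F(0)=\sum_ic_iF(t_i)$ for all polynomials $F$ of degree at most $k$.
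\end{lemma}

\begin{proof}
Let $T$ be the Chebyshev polynomial of degree $k$, rescaled to this interval. Let the $t_i$ be its extremal points in order, and let the $c_i$ be the values at $0$ of the Lagrange basis polynomials. Both $c_i$ and $T(t_i)=\pm1$ alternate in sign. With $s=1/(2k)$,
\[
\sum_i|c_i|=|T(0)|=\frac12\Big[\Big(\frac{1+s}{1-s}\Big)^k+\Big(\frac{1-s}{1+s}\Big)^k\Big]
\le\Big(\frac{2k+1}{2k-1}\Big)^k\le3 .\qedhere
\]
\end{proof}

\subsection{Unlabelled inputs are necessary}

\begin{theorem}[Tasks of bounded size do not suffice]\label{thm:unlabelled}
For all $m,M\ge1$ and $u\ge0$, there is a finite family of classes, each with at most two hypotheses, on which every meta-learner has excess error at least
\[
10^{-4}\,(m+u)^{-3}
\]
in some environment. This holds for every number of training tasks.
\end{theorem}

For such families, Theorem~\ref{thm:vc} reaches excess error $\eps$ with $m=2$ and $u=O(\eps^{-2})$. With $u=0$, the number of labels per task must be $\Omega(\eps^{-1/3})$.

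\begin{proof}
Let $k=m+u$. We may give the learner the labels of all $k$ examples of each training task. Take $t_i,c_i$ from Lemma~\ref{lem:extrapolation} with $b=1/(2k)$. Put $\gamma=1/(8k^3)$ and $N=M$. Then $t_i\ge\gamma$ and $N\ge8M\gamma^2$.

\textbf{Step 1: masking tasks.} Let $e_x$ be the point mass at $(x,+1)$, and let $o_x$ be uniform on $\{(x,+1),(x,-1)\}$. Thus
\[
\cD_h=\frac1N\sum_xo_x+\sum_x\frac{\gamma h(x)}N(e_x-o_x).
\]
For $t>0$ and nonnegative integers $\xi=(\xi_x^+,\xi_x^-)_{x\in\cX}$ with sum $|\xi|$, define the finite measure
\[
\Phi_{t,\xi}=\frac1N\sum_xo_x+t\sum_x(\xi_x^+e_x+\xi_x^-o_x).
\]
Its mass is $|\Phi_{t,\xi}|=1+t|\xi|$. After normalization, it is a task on which $\mathbf 1$ is Bayes-optimal.

\textbf{Step 2: a moment identity.} For $t\ge\gamma$, let $\nu_{t,h}$ make the $\xi_x^\pm$ independent Poisson variables with means $(1\pm\gamma h(x)/t)/N$. Writing $S(j,l)$ for the Stirling numbers of the second kind, we have for $j\ge1$
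\[
\E(t\xi_x^\pm)^j=\sum_{l=1}^jS(j,l)\,t^{j-l}\Big(\frac{t\pm\gamma h(x)}N\Big)^l .
\]
The right side is a polynomial in $t$ of degree at most $j$, and its value at $0$ is $(\pm\gamma h(x)/N)^j$. By independence, each entry of $\E_{\nu_{t,h}}\Phi_{t,\xi}^{\otimes k}$ is a polynomial in $t$ of degree at most $k$, whose value at $0$ is the corresponding entry of $\cD_h^{\otimes k}$. Therefore
\begin{equation}\label{eq:identity}
\cD_h^{\otimes k}=\sum_ic_i\,\E_{\nu_{t_i,h}}\Phi_{t_i,\xi}^{\otimes k}.
\end{equation}

\textbf{Step 3: the environment.} Let $\nu$ make all $\xi_x^\pm$ independent Poisson variables with mean $2/N$. The means under $\nu_{t,h}$ are at most $2/N$ and sum to $2$, whereas those under $\nu$ sum to $4$. Hence $\nu_{t,h}\le e^2\nu$.

Define a nonnegative measure $\omega_h$ by placing weight $1$ on $\cD_h$ and, for each $(i,\xi)$, weight $e^2|c_i|\nu(\xi)-c_i\nu_{t_i,h}(\xi)$ on $\Phi_{t_i,\xi}$. By (\ref{eq:identity}),
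\begin{equation}\label{eq:common}
\int\Phi^{\otimes k}\,\omega_h(d\Phi)=e^2\sum_i|c_i|\,\E_\nu\Phi_{t_i,\xi}^{\otimes k},
\end{equation}
which does not depend on $h$. Since $t_i\le1/(2k)$, the total mass $Z$ of (\ref{eq:common}) satisfies
\[
Z\le3e^2\,\E_\nu e^{|\xi|/2}=3e^{2+4(\sqrt e-1)}<300 .
\]
Let $\tau_h$ draw $\Phi$ from the probability measure $|\Phi|^k\omega_h(d\Phi)/Z$ and return the task $\Phi/|\Phi|$. The law of $k$ examples from a random task is (\ref{eq:common}) divided by $Z$, and $\cD_h$ has probability at least $1/300$. Lemma~\ref{lem:hidden} gives excess error at least $1/(9600k^3)$.
\end{proof}

\subsection{The cost of adaptation}

A learner that is told the best class adapts at rate $M^{-1/2}$. Theorem~\ref{thm:main} gives $M^{-1/4}$ once $J$ is optimized. For fixed $m$, this slower rate is optimal.

\begin{theorem}[The exponent four]\label{thm:four}
Let $m\ge1$ and $M\ge m^5$. There is a finite family of classes, each with at most two hypotheses, on which every meta-learner has excess error at least
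\[
\frac1{4000}\,(m^5M)^{-1/4}
\]
in some environment. This holds for every number of training tasks, even if all tasks share a known input distribution.
\end{theorem}

\begin{proof}
Put $N=\lceil\sqrt{M/m^5}/8\rceil\le\sqrt{M/m^5}$ and $\gamma=1/(16m^2\sqrt{2mN})$. Then $8M\gamma^2=M/(64m^5N)\le N$. Take $t_i,c_i$ from Lemma~\ref{lem:extrapolation} with $k=m$ and $b=1/4$, so that $t_i\ge1/(16m^2)\ge\gamma$.

\textbf{Step 1: masking tasks.} For $t\in[\gamma,1/4]$ and $\xi\in\{-1,+1\}^N$, let
\[
\Phi_{t,\xi}(x,y)=\frac{1+y\,(2t+(t+\gamma)\xi_x)}{2N}.
\]
Since $2t+(t+\gamma)\xi_x\in[0,1]$, this is a task with uniform inputs on which $\mathbf 1$ is Bayes-optimal. Let $\nu_{t,h}$ make the $\xi_x$ independent with means $\beta h(x)$, where $\beta=\gamma/(t+\gamma)$. The $j$th moment of $(t+\gamma)\xi_x$ is $(t+\gamma)^j$ for even $j$, and $(t+\gamma)^{j-1}\gamma h(x)$ for odd $j$. In both cases it is a polynomial in $t$ of degree at most $j$, with value $(\gamma h(x))^j$ at $0$. Hence (\ref{eq:identity}) holds for these tasks, with $k=m$.

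\textbf{Step 2: bounded densities.} Let $\nu$ be uniform on the cube, and take norms with respect to $\nu$. At each node $t_i$ we have $\beta^2\le1/(2mN)$. The density $L=\prod_x(1+\beta h(x)\xi_x)$ of $\nu_{t_i,h}$ therefore satisfies
\[
\|L\|_{m+1}\le\big\|e^{\beta\sum_xh(x)\xi_x}\big\|_{m+1}\le e^{N(m+1)\beta^2/2}\le\sqrt e .
\]
Every polynomial $f$ of degree at most $m$ on the cube obeys $\|f\|_2\le e^m\|f\|_1$ \cite[Theorem 9.22]{odonnell}. Interpolating with exponent $\vartheta=2/(m+1)$ gives
\[
\|f\|_{1+1/m}\le\|f\|_1^{1-\vartheta}\|f\|_2^{\vartheta}\le e^2\|f\|_1 .
\]
By H\"older's inequality, $|\E_\nu[Lf]|\le13\|f\|_1$. The Hahn--Banach theorem now provides a function $\psi_{i,h}$ with $|\psi_{i,h}|\le13$ and $\E_\nu[\psi_{i,h}f]=\E_{\nu_{t_i,h}}f$ for all such $f$. The entries of $\Phi_{t_i,\xi}^{\otimes m}$ are polynomials of this kind.

\textbf{Step 3: the environment.} Place weight $1$ on $\cD_h$ and, for each $(i,\xi)$, weight $(13|c_i|-c_i\psi_{i,h}(\xi))\nu(\xi)\ge0$ on $\Phi_{t_i,\xi}$. By (\ref{eq:identity}), the weighted sum of the $m$-fold products is $13\sum_i|c_i|\,\E_\nu\Phi_{t_i,\xi}^{\otimes m}$. It does not depend on $h$, and its mass is at most $39$. Normalize the weights to obtain $\tau_h$. Lemma~\ref{lem:hidden} gives excess error at least $\gamma/156$, and $\gamma\ge(m^5M)^{-1/4}/(16\sqrt2)$.
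\end{proof}

\subsection{The numbers of labels and tasks}

\begin{theorem}[Labels and tasks]\label{thm:labels}
The following statements hold even if the input distributions of all tasks are known.
\begin{enumerate}
\item[(i)] Let $m=1$. For every $M$, there is a finite family of classes of VC dimension one on which the worst-case excess error is at least $1/4$, for every $n$.
\item[(ii)] Let $1\le m\le d$ and $\eps<1/4$. There is a finite family of classes of VC dimension at most $d$ on which, for every $n$, worst-case excess error at most $\eps$ requires
\[
M>\tfrac12(4\eps)^{-\lfloor d/m\rfloor}.
\]
\item[(iii)] Let $s\in\{1,\dots,d\}$, $\eps\le1/64$ and $M\le\eps^{-s/2}/4$. There are arbitrarily large finite families $\HH$ of classes of VC dimension at most $d$ on which worst-case excess error at most $\eps$ requires
\[
n>\frac{(64\eps)^{-d/(2s)}}{m\,2^{m+2}\log(1/\eps)}\,\log|\HH| .
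\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take uniform inputs on $2M$ points and the classes $\{h,-h\}$, with $h$ uniformly random. Each task is labelled by $h$ or by $-h$, with equal probability. A single label is independent of $h$. On the new task, at least half of the points receive no label, and the target at each of them is a uniform sign given all the data. This proves (i). The other two parts share one construction.

\textbf{Step 1: the family.} Fix a prime power $q$, positive integers $r,s,R$ with $rs\le d$, and $\gamma\in(0,1]$. Let $\varphi:\mathbb F_{q^s}\to\mathbb F_q$ be a surjective $\mathbb F_q$-linear map. The inputs are triples $(b,x,c)\in\{1,\dots,R\}\times\mathbb F_{q^s}\times\mathbb F_q$. Given a table $\theta$ with entries $\theta(b,x)\in\mathbb F_q$ and a polynomial $f$ of degree below $r$ over $\mathbb F_{q^s}$, set
\[
h_{\theta,f}(b,x,c)=+1\iff c=\theta(b,x)+\varphi(f(x)).
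\]
Let $H_\theta=\{h_{\theta,f}\}_f$ and $\HH=\{H_\theta\}_\theta$. Then $q^{Rq^s-d}\le|\HH|\le q^{Rq^s}$.

The polynomials form a space of dimension $rs$ over $\mathbb F_q$, and a positive label is an affine condition on $f$. Imposing positive labels one by one on a shattered set produces a strictly decreasing chain of nonempty affine subspaces. Hence $H_\theta$ has VC dimension at most $rs\le d$.

\textbf{Step 2: the environment.} A task of $\tau_\theta$ chooses a block $b$ and a polynomial $f$ uniformly. Its inputs are uniform on block $b$. Each label is \emph{clean}, and given by $h_{\theta,f}$, with probability $\gamma$. Otherwise it is a uniform sign. The excess error on this task is $\gamma$ times the probability of disagreeing with $h_{\theta,f}$.

Let $\theta$ be uniform. Tell the learner all blocks and which labels are clean. The values of a uniform $f$ at up to $r$ distinct points are independent and uniform. So the data of the training tasks with at most $r$ clean labels are independent of $\theta$ and of the other tasks.

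For each remaining training task, and for the new task, disclose $f$ and the entries $\theta(b,x)$ at its labelled examples. Given all this information, the undisclosed entries are independent and uniform. The expected number of disclosed entries in the block of the new task is at most
\begin{equation}\label{eq:disclosed}
M+\frac{nm}R\binom m{r+1}\gamma^{r+1}.
\end{equation}
At an undisclosed entry, each point $(b,x,c)$ is positive with probability $1/q$. Any prediction there is wrong with probability at least $1/q$. Consequently, if (\ref{eq:disclosed}) is at most $q^s/2$, the excess error is at least $\gamma/(2q)$ for some $\theta$.

\textbf{Step 3: the parameters.} For (ii), take $R=1$, $\gamma=1$, $r=m$ and $s=\lfloor d/m\rfloor$. Let $q$ be the power of two in $[1/(4\eps),1/(2\eps))$. The second term of (\ref{eq:disclosed}) vanishes and $\gamma/(2q)>\eps$, so $M>q^s/2$ is necessary.

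For (iii), let $q$ be the power of two in $[\eps^{-1/2},2\eps^{-1/2})$. Take $\gamma=4q\eps\le\sqrt{64\eps}\le1$, $r=\lfloor d/s\rfloor$, and any $R$. Now $\gamma/(2q)=2\eps$ and $M\le q^s/4$. The second term of (\ref{eq:disclosed}) must therefore exceed $q^s/4$, which gives
\[
n>\frac{Rq^s}{m\,2^{m+2}\gamma^{r+1}} .
\]
Finally, $r+1>d/s$ and $Rq^s\ge\log|\HH|/\log(1/\eps)$.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusion}

A prior that depends on unlabelled inputs can be trained to imitate a whole family of candidate priors, using a fixed number of labels per task. The resulting PAC-Bayes bound and the lower bounds determine how many labels per task agnostic meta-learning needs. With unlabelled inputs, the minimum is exactly two. To adapt with an exponent of $1/\eps$ independent of $d$, $\Theta(d)$ labels are necessary and sufficient. Without unlabelled inputs, the number must grow polynomially in $1/\eps$.

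Some quantitative questions remain. For classes of two hypotheses, the total number of examples needed per task lies between $\eps^{-1/3}$ and $\eps^{-2}$, up to constants, and we have not determined its exponent. For fixed $m\ge2$, the adaptation exponent is exactly four for classes of bounded cardinality, but for general VC classes it is determined only up to a constant factor. Finally, the guarantees are statistical. Algorithm~\ref{alg} must condition a prior on a labelling of $J$ points, and it would be useful to find expressive priors for which this can be done efficiently.

\end{document}
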